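# A Short Proof of the Tree-Frontier Guarantee for Focused Web Crawling

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-Frontier sampling lets a focused crawler score one URL per leaf of a decision tree instead of its whole frontier. The main theorem of Kontogiannis et al. (2021) bounds the value lost in this way over $T$ time steps. In this paper, we give a short proof for the greedy sampler, based on a deterministic inequality inside one leaf and two applications of Markov's inequality. The proof needs weaker assumptions, removes a factor $\sqrt T$ from all three original bounds, and lowers the failure probability from $3\epsilon$ to $2\epsilon$. We also observe that the original assumptions force the variance decay rate to be close to one. This gives a second proof of a few lines, which establishes the original theorem for every nonnegative utility and shows that its assumptions are degenerate. The first proof does not use this degeneracy, and its assumptions can be met at every decay rate.

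## 1. Introduction

A focused crawler (Chakrabarti et al., 1999) collects web pages on a given topic. It maintains a *frontier* of URLs that it has seen but not fetched, and repeatedly chooses one of them. A crawler trained by Reinforcement Learning (RL) ranks these URLs by their estimated Q-values. The estimates change during training, so an exactly greedy choice requires scoring the entire frontier again at each step (Han et al., 2018).

The TRES crawler of Kontogiannis et al. (2021) avoids this cost through *Tree-Frontier sampling*. It partitions the frontier with a decision tree and scores one random representative of each leaf. Their main theorem, stated in three parts as Theorems 3.a–3.c, compares the resulting utility with that of an oracle that always takes the best URL.

The original proof passes through two propositions and a lemma. It takes the logarithm of a product of variance ratios and applies the inequalities of Jensen and Hoeffding. It then applies Chebyshev's inequality to the samples of a leaf, and joins the estimates with union bounds over samples and time steps. These steps can be dropped. The variance of a finite list bounds its range with certainty, and the mean of a product of independent variables can be computed directly.

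This paper contributes the following:

- We give a *direct proof* of the three bounds for the greedy sampler. It gains a factor $\sqrt T$ under weaker assumptions (Theorem 2).
- We give a *second, shorter proof* of the original statement (Theorem 1). It covers every definition of the utility that appears in the original paper, and rests on a constraint that the original assumptions place on each other (Proposition 1).
- We show by an example that the weaker assumptions are *free of this constraint*.

Section 2 sets up the problem and states the results. Section 3 examines which steps and assumptions are needed. Section 4 discusses earlier work, and Section 5 concludes. The complete proofs are in Appendix A.

## 2. Problem and Method Overview

We first recall the selection problem and the sampler, and then turn to their analysis.

### 2.1 Problem Definition

At time step $t\in\{1,\dots,T\}$, the crawler holds a finite nonempty collection of *frontier samples*, which are feature vectors of candidate URLs. An estimate $\hat Q_t$ assigns a value to each of them. Let $x_t^*$ be a sample of largest value. The task is to select a sample almost as good as $x_t^*$ while evaluating $\hat Q_t$ on few samples.

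### 2.2 Updating and Sampling through Tree-Frontier

Tree-Frontier stores the samples in the leaves of a binary tree. After a page is fetched, its leaf may be split by the feature threshold that most reduces the variance of the observed rewards. To select a URL, the crawler draws a uniform representative from every nonempty leaf. In greedy mode it takes the best representative, and in exploration mode it takes a random one.

The tree starts with one leaf and gains at most one per step. The number of evaluations is therefore at most $\sum_{t=0}^T(t+1)=1+\frac32T+\frac12T^2$. This is Theorem 2 of Kontogiannis et al. (2021), with their proof. Our subject is the quality of the selected samples.

### 2.3 Mathematical Analysis

#### 2.3.1 Preliminaries

We work in the model of Kontogiannis et al. (2021, Section 2.7 and Appendix A). Let $L_t^*$ be the leaf containing $x_t^*$, and let

$$N_{t,0},\ N_{t,1},\ \dots,\ N_{t,h(t)}=L_t^*$$

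be the path to it from the root. As in that analysis, the heights $h(t)$ are given numbers, bounded by a height limit $h_{\max}\ge1$, and

$$|L_t^*|\le 1+Dt,\qquad 0\le \hat Q_t\le t. \tag{1}$$

Here $D$ bounds the number of new URLs per step. Both bounds in (1) are standing conventions of the original proof, where they appear in the proof of Lemma 1.

For a node $N$, let $V_q^t(N)$ be the variance of $\hat Q_t$ on a uniform frontier sample of $N$. For the $i$-th split of the path, let $R$ be the reward in the parent node and let $S\in\{0,1\}$ be the splitting rule. The model defines the reward variance of the parent as $\operatorname{Var}(R)$, and that of the child as the random variable $\operatorname{Var}(R\mid S)$. If the parent is itself random, these moments are conditional on it. For $1\le i\le h(t)$, put

$$q_{t,i}=\frac{V_q^t(N_{t,i})}{V_q^t(N_{t,i-1})},\qquad r_{t,i}=\frac{\operatorname{Var}(R\mid S)}{\operatorname{Var}(R)},\qquad e_{t,i}=q_{t,i}-r_{t,i}.$$

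The assumptions below concern these ratios, and so presuppose that their denominators are positive.

#### 2.3.2 Objective

The oracle has utility $J^*=\sum_{t=1}^T\hat Q_t(x_t^*)$. We seek an upper bound on $J^*-J$, where $J$ is the utility of the crawler.

**Definition 1 (Leaf-greedy utility).** A utility $J$ is *leaf-greedy* if

$$J\ \ge\ \sum_{t=1}^T\ \min_{x\in L_t^*}\hat Q_t(x).$$

The total value selected in greedy mode is leaf-greedy, because the best representative is at least as good as the representative of $L_t^*$. This remains true if each term is averaged over the draw of that step's representatives.

The original analysis works with the expression

$$J=\sum_{t=1}^T\left[\frac{\hat Q_t(x_t^*)}{|L_t^*|}+\Big(1-\frac1{|L_t^*|}\Big)\hat q_t\right],$$

where $\hat q_t$ is the largest mean value of a leaf once $x_t^*$ is left out. This is also leaf-greedy, since $\hat q_t\ge\min_{L_t^*}\hat Q_t$ whenever $|L_t^*|\ge2$. The original proof relies on this property of $\hat q_t$.

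The original text admits two further readings. Its displayed formula for $\hat q_t$ replaces the value of $x_t^*$ by zero instead of leaving it out. Also, $J$ is first introduced as the mean value obtained in exploration mode. These two utilities need not be leaf-greedy, but they are nonnegative. To cover all readings, we prove the original theorem for every $J\ge0$.

#### 2.3.3 Analysis

Fix $\epsilon,\lambda\in(0,1)$. The first original assumption says that splits are informative about rewards.

**Assumption 1.** At each split, the squared Pearson correlation $\rho^2$ of $R$ and $S$ exceeds $1-\delta$, where $\delta=\epsilon/(Th_{\max})$.

The second relates rewards to Q-values.

**Assumption 2 (Split Q-Reward).** For each $t$, the variables $e_{t,1},\dots,e_{t,h(t)}$ are i.i.d., the variables $\log(1+e_{t,i})$ have a range of length $w$, and

$$\mathbb E[e_{t,i}]<\lambda\exp\left(-\frac{w\sqrt{\log(T/\epsilon)}}{\sqrt{2h(t)}}\right)-1.$$

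The third says that the optimal leaf is deep, and comes in two forms.

**Assumption 3.a.** There is $M_s\ge1$ such that $h(t)\ge\lfloor t/M_s\rfloor$ for all $t$.

**Assumption 3.b.** For all $t$, $h(t)\ge\log_2t$.

The original Assumption 3.a asks that nodes of the optimal path were selected and split in at least a fraction $1/M_s$ of the steps. We keep only the resulting bound on the height.

With $\bar\lambda=\lambda^{1/(2M_s)}$, the three cases of the theorem and their constants $K$ are as follows.

| Case | Condition | $K$ |
|---|---|---|
| (a) | Assumption 3.a | $\dfrac{\bar\lambda(1+\bar\lambda)(1-\bar\lambda^T)}{\sqrt\lambda\,(1-\bar\lambda)^3}$ |
| (b) | Assumption 3.b and $\lambda<1/8$ | $T$ |
| (c) | Assumption 3.b and $\lambda<1/32$ | $1+\ln T$ |

**Theorem 1 (Kontogiannis et al., 2021, Theorems 3.a–3.c).** *Let $J\ge0$, and let Assumptions 1 and 2 hold. In each of the cases (a)–(c),*

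$$\mathbb P\left\{J^*-J\le\sqrt{\frac{T(D+1)}{\epsilon}}\;K\right\}\ge1-3\epsilon.$$

Our direct proof uses only two consequences of Assumptions 1 and 2:

- **(W1)** With probability at least $1-\epsilon$, all the ratios $r_{t,i}$ are at most $1$.
- **(W2)** For each $t$, the variables $1+e_{t,i}$, $1\le i\le h(t)$, are independent, nonnegative, and of mean at most $\lambda$.

Condition (W2) requires neither a bounded range nor identical distributions. No independence is assumed between time steps, or between the $r_{t,i}$ and the $e_{t,i}$.

**Theorem 2 (Sharper bound).** *Let $J$ be leaf-greedy. Suppose that (W1) and (W2) hold, as they do under Assumptions 1 and 2. In each of the cases (a)–(c),*

$$\mathbb P\left\{J^*-J\le\sqrt{\frac{D+1}{\epsilon}}\;K\right\}\ge1-2\epsilon.$$

With the other parameters fixed, the loss is thus $O(1)$ in case (a) and $O(\log T)$ in case (c). The original bounds are $O(\sqrt T)$ and $O(\sqrt T\log T)$.

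Theorem 2 contains Theorem 1 for leaf-greedy utilities. The next observation gives Theorem 1 for all nonnegative utilities at once.

**Proposition 1.** *If Assumptions 1 and 2 hold and $h(t)\ge1$ for some $t$, then $\lambda>1-\epsilon/(Th_{\max})$.*

## 3. Ablation Study

In this section, we record which parts of the original argument have been removed, and explain why it matters that the assumptions are weakened.

### 3.1 Direct Proof vs Original Proof

| Task | Original proof | Proof of Theorem 2 |
|---|---|---|
| Bound the reward ratios | Conditional variance and Markov | The same |
| Bound the spread in a leaf | Chebyshev, then union bounds over samples and time steps | $(u-v)^2\le2u^2+2v^2$ |
| Bound the products along paths | Logarithms, Jensen, Hoeffding, and a union bound over time steps | Multiply the means, then apply Markov and Cauchy–Schwarz to one sum |
| Sum in case (a) | Closed form of a finite sum and a sign analysis | Shift an infinite series |

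The original factor $\sqrt T$ comes from the union bound over time steps in the second row. Our proof treats all time steps in a single weighted sum, so this factor does not arise.

### 3.2 Effect of the Correlation Assumption

Suppose that $\epsilon<1/3$ and that some optimal leaf is not the root. By Proposition 1, Assumptions 1 and 2 force $\lambda>2/3$. Cases (b) and (c) of Theorem 1 are then vacuous. In case (a), Appendix A.2 shows that $K>T^2$, whereas $J^*\le T^2$ always. Under its own assumptions, Theorem 1 therefore says no more than the trivial bound.

Conditions (W1) and (W2) do not have this defect. Fix any $\lambda\in(0,1)$. At time $t$, put $h(t)=\lceil\log_2t\rceil$ and $m=h(t)+1$. Take the frontier $\{0,1\}^m$, split on its first $h(t)$ coordinates in order, and set

$$\hat Q_t(x)=t(1-\sqrt\lambda)\sum_{j=1}^m\lambda^{(j-1)/2}x_j.$$

Every leaf has two samples, so (1) holds for any $D\ge1$. Let the reward be a fair coin independent of $x$. Then $r_{t,i}=1$, which gives (W1). The Q-value variance at depth $i$ is proportional to $\sum_{j=i+1}^m\lambda^{j-1}$. Hence $1+e_{t,i}=q_{t,i}$ is a constant in $(0,\lambda]$, which gives (W2).

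For $\lambda<1/32$, Theorem 2 bounds the loss of greedy mode by $O(\log T)$. Exploration mode has expected loss at least $(1-\sqrt\lambda)T^2/4$ from the first coordinate alone. So Theorem 2 is nontrivial, and it needs the leaf-greedy condition. The example only tests the hypotheses, and we do not claim that it arises from a real crawl.

## 4. Related Work

Earlier work relevant to this paper concerns (a) *focused crawling*, (b) *selection from large action sets*, and (c) *variance and tail inequalities*.

Rennie and McCallum (1999) applied RL to focused crawling, and Han et al. (2018) studied the trade-off between rescoring the whole frontier and scoring only new links. The closest work is that of Kontogiannis et al. (2021), to whom the algorithm, the model and Theorem 1 are due. From their proof we keep the derivation of (W1), the telescoping of variance ratios, the bound on the root variance, and the termwise estimates of the final sums. All of these are proved again below. We know of no other earlier proof of their theorem.

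For large action sets, Dulac-Arnold et al. (2015) maximize over the nearest neighbors of a proposed action, and Fourati et al. (2024) maximize over a small random subset. Zhou et al. (2025) bound the loss from using representative actions in terms of clusters of actions. These works use other models, and we do not rely on their results.

Klusowski (2020) expresses the variance reduction of a CART split through a squared Pearson correlation. This is the relation behind inequality (2) below. The comparison between the range and the variance of a finite list is due to Sz.-Nagy (1918) in one direction and to Popoviciu (1935) in the other. Applying Markov's inequality to a nonnegative product is also classical. It underlies the inequalities of Ville (1939) and of Hoeffding (1963). Here the quantity of interest is already a product, so there is no need to pass to a sum and back.

## 5. Conclusion

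We gave two short proofs of the Tree-Frontier guarantee. The first bounds the loss at each step by the spread of the optimal leaf, and improves the original bounds for the greedy sampler by a factor $\sqrt T$. The second proves the original statement for every nonnegative utility, and shows why its assumptions should be weakened. It remains to be tested whether (W1) and (W2) describe the trees grown in real crawls.

## Appendix A. Missing Proofs

Throughout, let $b_t=t^{3/2}\lambda^{h(t)/2}$ and $B=\sum_{t=1}^Tb_t$.

### A.1 Proof of Theorem 2

*Assumptions 1 and 2 imply (W1) and (W2).* Condition (W2) is immediate: $1+e_{t,i}$ is positive because its logarithm is defined, and the exponential in Assumption 2 is at most $1$. For (W1), the conditional mean predicts $R$ at least as well as any affine function of $S$, so

$$\mathbb E[\operatorname{Var}(R\mid S)]\le\min_{\alpha,\beta}\mathbb E[(R-\alpha-\beta S)^2]=(1-\rho^2)\operatorname{Var}(R).$$

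Assumption 1 therefore gives

$$\mathbb E[r_{t,i}]<\delta. \tag{2}$$

The sum of all the $r_{t,i}$ has mean at most $Th_{\max}\delta=\epsilon$. By Markov's inequality, it exceeds $1$ with probability at most $\epsilon$. This gives (W1).

*The loss at one step.* Let $u$, $v$ and $\mu$ be the maximum, minimum and mean of $\hat Q_t$ on $L_t^*$, and put $\Delta_t=u-v$. Then

$$\Delta_t^2\le2(u-\mu)^2+2(v-\mu)^2\le2|L_t^*|\,V_q^t(L_t^*)=2|L_t^*|\,V_q^t(N_{t,0})\prod_{i=1}^{h(t)}q_{t,i}.$$

By (1), $|L_t^*|\le(D+1)t$. Also $V_q^t(N_{t,0})\le t^2/4$, since all values lie within $t/2$ of $t/2$. On the event in (W1), we have $0\le q_{t,i}\le1+e_{t,i}$ for all $t$ and $i$. On that event, therefore,

$$\Delta_t\le\sqrt{D+1}\;b_t\sqrt{Z_t},\qquad\text{where } Z_t=\prod_{i=1}^{h(t)}\frac{1+e_{t,i}}{\lambda}. \tag{3}$$

*The total loss.* By (W2), $Z_t\ge0$ and $\mathbb E[Z_t]\le1$. Markov's inequality gives $\sum_tb_tZ_t\le B/\epsilon$ with probability at least $1-\epsilon$. This event and the event in (W1) hold together with probability at least $1-2\epsilon$. When they do, Definition 1, inequality (3) and Cauchy–Schwarz give

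$$J^*-J\le\sum_t\Delta_t\le\sqrt{D+1}\,\Big(\sum_tb_t\Big)^{1/2}\Big(\sum_tb_tZ_t\Big)^{1/2}\le\sqrt{\frac{D+1}{\epsilon}}\;B.$$

*The three cases.* It remains to check that

$$B\le K. \tag{4}$$

In case (b), $b_t\le t^{3/2}\,8^{-(\log_2t)/2}=1$, so $B\le T$.

In case (c), $b_t\le t^{3/2}\,32^{-(\log_2t)/2}=1/t$, so $B\le1+\ln T$.

In case (a), $h(t)\ge t/M_s-1$ gives $b_t\le t^2\bar\lambda^t/\sqrt\lambda$, and

$$\sum_{t=1}^Tt^2\bar\lambda^t=\sum_{t\ge1}\big(t^2-(t+T)^2\bar\lambda^T\big)\bar\lambda^t\le(1-\bar\lambda^T)\sum_{t\ge1}t^2\bar\lambda^t=\frac{\bar\lambda(1+\bar\lambda)(1-\bar\lambda^T)}{(1-\bar\lambda)^3}.\qquad\blacksquare$$

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Take $t$ with $h(t)\ge1$. Since $q_{t,1}\ge0$, we have $e_{t,1}\ge-r_{t,1}$. Assumption 2 and (2) give

$$\lambda>1+\mathbb E[e_{t,1}]\ge1-\mathbb E[r_{t,1}]>1-\delta.\qquad\blacksquare$$

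*Proof of Theorem 1.* We may assume $\epsilon<1/3$, since otherwise there is nothing to prove. By (1) and $J\ge0$, we have $J^*-J\le\sum_{t=1}^Tt$. As $T(D+1)/\epsilon\ge1$, it suffices to show that $\sum_{t=1}^Tt\le K$.

If every $h(t)$ is zero, then $\sum_tt\le\sum_tt^{3/2}=B\le K$ by (4).

Otherwise, Proposition 1 gives $\lambda>1-\frac1{3T}\ge\frac23$, so we are in case (a). Since $\lambda\le\bar\lambda<1$, we have $\bar\lambda(1+\bar\lambda)>1$ and $1-\bar\lambda^T\ge1-\bar\lambda$. Hence

$$K>\frac1{(1-\bar\lambda)^2}>9T^2>\sum_{t=1}^Tt.\qquad\blacksquare$$
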